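# On Exact Finite Convergence under Decision-Dependent Distributional Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahimian and Mehrotra (2026) state that a disjunctive cutting-plane algorithm finds, in finitely many iterations, an $\epsilon$-optimal solution of a two-stage distributionally robust problem with a decision-dependent ambiguity set and nonconvex recourse. Their statement requires $\epsilon>0$ and a finite sample space, and it gives no iteration bound. We show by a one-variable example that their algorithm need not stop, and we prove a stronger theorem for a new family of cuts. Each cut is the value of a zero-sum game and is represented by a small linear program with no second-stage variables. The resulting algorithm has an explicit iteration bound that does not depend on $\epsilon$. With exact master solves and bounded multipliers, it returns an exactly optimal solution. The theorem also covers continuous sample spaces, namely finite unions of polytopes with moment constraints of degree at most two. In contrast, linear cuts, reverse-norm cuts and scenario generation can require $\Omega(\epsilon^{-n/2})$ cuts for $n$ first-stage variables.

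## 1. Introduction

In distributionally robust optimization (DRO), a decision is evaluated against the worst distribution in an ambiguity set. Some decisions, such as prices, change both that set and the unit costs paid after the uncertainty is revealed. The recourse function is then nonconvex. Its dual feasible region also moves with the decision, so the classical finiteness argument for the L-shaped method, which counts dual vertices, no longer applies.

Rahimian and Mehrotra (2026), hereafter RM, propose a disjunctive cutting-plane algorithm for this class. Their main result, Theorem 2, asserts finite convergence to an $\epsilon$-optimal solution on a finite sample space. They leave infinite sample spaces for future work. Three questions arise. Is a positive tolerance necessary? How many iterations are needed? Does finite convergence survive when the worst-case realizations move continuously with the decision?

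We answer these questions by constructing a finite family of small cuts that represents the worst-case recourse cost exactly.

### 1.1. Representative Applications

**Multiproduct newsvendor.** In RM's pricing and stocking model with $n$ products, prices enter the recourse cost and the bounds on the first two moments of demand. On a finite sample space, our algorithm stops within $1+(12n)^n$ iterations, whatever the tolerance and the number of scenarios (Remark 2). It remains finite when demand ranges over a box.

**Wasserstein ambiguity.** Our model includes type-2 Wasserstein balls on a polytope around a discrete distribution. The radius and the nominal probabilities may depend on the decision, and both the recourse cost and the right-hand side may be random.

### 1.2. Contributions

- We show that RM's Theorem 2 fails as stated, for continuous and for general integer first-stage variables (Proposition 2).
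- We introduce *game cuts* and prove that finitely many of them give an exact reformulation, even on a continuous sample space (Theorem 1 and Corollary 1).
- We prove finite termination with a bound independent of $\epsilon$, including at $\epsilon=0$ (Theorem 2). For $\epsilon>0$, no constraint qualification is needed. In RM's setting, their assumptions and their oracle suffice (Corollary 2).
- We show that concave cuts and scenario generation admit no such bound (Proposition 4). We also show that our structural assumptions cannot be dropped from the exact representation (Proposition 5).

### 1.3. Literature Review

#### 1.3.1. Decision-Dependent Ambiguity and Infinite Sample Spaces

Luo and Mehrotra (2020) derive dual reformulations of decision-dependent DRO, which are semi-infinite when the support is continuous. Such problems are usually solved by generating support points, following Blankenship and Falk (1976). Tian and Zeng (2026) give a recent version that accommodates decision dependence. Generated points that move with the decision appear in Seidel and Küfer (2022), Zeng and Wang (2022) and Hu et al. (2025).

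The closest exact result we know is that of Qi and Yang (2026), who prove finite termination on continuous supports by generating dual vertices. Their theorem concerns a convex problem with a decision-independent ambiguity set and a fixed dual feasible region. For random costs and right-hand sides, Hanasusanto and Kuhn (2018) give copositive reformulations over decision-independent Wasserstein balls.

#### 1.3.2. Two-Stage Programs with Nonconvex Recourse

Liu et al. (2020) and Li and Cui (2024) compute critical points. Kang and Bansal (2025) obtain exact finite convergence when the first-stage variables that affect the recourse are binary.

For continuous variables, the available global guarantees require a positive tolerance. Floudas and Visweswaran (1993) branch on sign disjunctions of a Lagrangian, of the kind that RM convexify. Ahmed et al. (2022) use reverse-norm and augmented Lagrangian cuts. Zhang and Sun (2022) prove an $O(\epsilon^{-n})$ iteration bound for generalized conjugacy cuts in state dimension $n$. That scenario-wise convexification can leave a gap is familiar from integer recourse (van der Laan and Romeijnders 2024).

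#### 1.3.3. Distinguishing Features of This Work

Our cuts build on Gaddum's (1958) test, which decides copositivity through the matrix games of principal submatrices; see also Dickinson (2019). Bundfuss and Dür (2009) likewise evaluate a quadratic form on pairs of simplex vertices, within a subdivision scheme. We also use the regions of parametric linear programming (Gal and Nedoma 1972) and pulling triangulations (De Loera et al. 2010).

The new step is to add two penalties with unequal weights to Gaddum's game. The cut then remains valid when the dual feasible region moves, and it is tight at every point that generates it. Quantifier elimination gives finite procedures for polynomial data in principle (Basu et al. 2006). Our contribution is a finite decomposition method with explicit bilinear cuts whose size does not grow with the number of second-stage variables or constraints.

### 1.4. Organization

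Section 2 states the model, and Section 3 derives the cuts. Section 4 gives the algorithm and the main theorem. Section 5 contains the lower bounds, and Section 6 concludes. Proofs are in the Electronic Companion (EC).

**Notation.** We write $[n]=\{1,\dots,n\}$, $e$ for a vector of ones, and LP for linear program. A map is *biaffine* if it is affine in each of its two arguments.

## 2. Problem Formulation

We study

$$
\nu^*=\inf_{x\in\mathcal X}\ \Big\{f(x)+\max_{P\in\mathcal P(x)}\mathbb E_P[h(x,\xi)]\Big\},\qquad f(x)=c^\top x+x^\top Cx, \tag{1}
$$

where $\mathcal X\subset\mathbb R^{n_x}$ is a nonempty, compact, mixed-integer linear set.

**A1 (Polytopal Sample Space).** The sample space is the disjoint union of nonempty polytopes $\Xi_\omega\subseteq\mathbb R^{n_\omega}$, $\omega\in[N]$, called *cells*.

A cell with $n_\omega=0$ is a single scenario, and RM's sample space consists of such cells. Cells play the role of the events in Chen et al. (2020).

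### 2.1. Ambiguity Set

Given $0\le\underline p_\omega\le\overline p_\omega<\infty$, let $\mathcal P(x)$ be the set of nonnegative Borel measures $P$ with

$$
\underline p_\omega\le P(\Xi_\omega)\le\overline p_\omega\quad(\omega\in[N]),\qquad \sum_{\omega\in[N]}\int_{\Xi_\omega}g_\omega\,dP\le\vartheta(x). \tag{2}
$$

Here $\vartheta:\mathcal X\to\mathbb R^s$, and each component of $g_\omega:\Xi_\omega\to\mathbb R^s$ is a polynomial of degree at most two. This is no restriction on a single scenario. The first two components of $g_\omega$ and of $\vartheta$ are $1$ and $-1$, so $P$ has mass one.

**A2 (Nonempty Ambiguity Set).** $\mathcal P(x)\ne\emptyset$ for all $x\in\mathcal X$.

To model a type-2 Wasserstein ball, take one copy of the support for each nominal atom $\xi^0_\omega$. Use $\|\xi-\xi^0_\omega\|_2^2$ and the signed indicators of the cells as components of $g_\omega$.

### 2.2. Recourse Function

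On cell $\omega$, the recourse function is

$$
h_\omega(x,\xi)=\min_y\big\{(q_\omega+E_\omega v_\omega(x,\xi))^\top y:\ W_\omega y=r_\omega(x,\xi),\ y\ge0\big\}. \tag{3}
$$

The matrix $W_\omega$ has full row rank, the maps $v_\omega$ and $r_\omega$ are biaffine, and $v_\omega$ takes values in $\mathbb R^{k_\omega}$.

RM's recourse problem has cost $q_\omega^\top y+x^\top L_\omega y$ and constraints $D_\omega y\ge B_\omega x+b_\omega$, $y\in\mathbb R^{n_y}_+$. Adding slacks and factoring $L_\omega$ puts it in the form (3), with $k_\omega=\operatorname{rank}L_\omega$.

**A3 (Finite Recourse).** Each $h_\omega$ is finite on $\mathcal X\times\Xi_\omega$.

This is weaker than RM's assumption of complete recourse and bounded feasible sets. Under A3, problem (3) has an *optimal basis*, meaning one that is primal and dual feasible. Basic solutions are bounded on $\mathcal X\times\Xi_\omega$. Hence there is an $M$ such that, for all $\omega$ and all $(x,\xi)\in\mathcal X\times\Xi_\omega$,

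$$
\text{some optimal solution } y \text{ of (3) satisfies } \|E_\omega^\top y\|_\infty\le M. \tag{4}
$$

We take $M$ as known. The bounds on $y$ that RM use provide such a constant.

## 3. A Finite Reformulation

### 3.1. Dual Formulation and Linear Cuts

Let $\varphi_\omega[\eta]=\max\{\underline p_\omega\eta,\overline p_\omega\eta\}$, which is nondecreasing in $\eta$. Define

$$
\Phi_\omega(x,\lambda)=\max_{\xi\in\Xi_\omega}\{h_\omega(x,\xi)-\lambda^\top g_\omega(\xi)\}, \tag{5}
$$

$$
F(x,\lambda)=f(x)+\lambda^\top\vartheta(x)+\sum_{\omega\in[N]}\varphi_\omega[\Phi_\omega(x,\lambda)]. \tag{6}
$$

The following standard duality result extends RM's Theorem 1 and Lemma EC.3.

**Proposition 1.** *Under A1–A3, the objective value of each $x\in\mathcal X$ in (1) equals $\inf_{\lambda\ge0}F(x,\lambda)$. The infimum is attained in a box independent of $x$ in either of the following cases:*

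*(a) every cell is a single scenario;*

*(b) for some $\delta>0$, every $\mathcal P(x)$ contains a measure that satisfies moment constraints $3,\dots,s$ with slack at least $\delta$.*

From now on, $\mathcal L$ is either $\mathbb R^s_+$ or a box $[0,\overline\lambda]^s$ with $\inf_{\mathcal X\times\mathcal L}F=\nu^*$.

RM's algorithm replaces each term $\varphi_\omega[\Phi_\omega]$ by a variable $\theta_\omega$ and adds valid linear inequalities in $(x,\lambda,\theta_\omega)$. These can recover at most a convex envelope.

**Proposition 2.** *Take one scenario with $\underline p=\overline p=1$, $s=2$, $f(x)=x^2-2x$, and*

$$
h(x)=\min\{xy_1+(2-x)y_2:\ y_1+y_2=1,\ y\ge0\}=\min\{x,2-x\}.
$$

*Let $\mathcal X=[0,2]$ or $\mathcal X=\{0,1,2\}$. For every $0<\epsilon<3/4$, RM's Algorithm 1 does not terminate.*

The recourse feasible set is nonempty and bounded for every real $x$, as RM require. The gap in their proof is the inference that the next iterate satisfies the inequality of one of the disjuncts. That iterate is only known to satisfy an inequality valid for the convex hull of the disjuncts.

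### 3.2. Game Cuts

To see the idea, consider $\max_{\xi\in[0,1]}(2x\xi-\xi^2)=x^2$ for $x\in[0,1]$. Each realization $\xi$ gives one tangent of $x^2$, so no finite set of realizations is exact. However, the matrix game

$$
\begin{pmatrix}0&x\\x&2x-1\end{pmatrix}
$$

has value $x^2$, since the strategy $(1-x,x)$ equalizes the payoffs for either player. One LP with coefficients affine in $x$ thus replaces all the tangents.

We now fix a cell and omit the index $\omega$. Let $\mathcal U\subseteq\mathbb R^k$ be a bounded box containing $v(\mathcal X\times\Xi)$. We introduce a copy $u$ of $v(x,\xi)$ and write $z=(u,\xi)$. For a basis $\mathcal B$ of $W$, let $\pi_{\mathcal B}(u)=W_{\mathcal B}^{-\top}(q+Eu)_{\mathcal B}$ and

$$
\mathcal R_{\mathcal B}=\{(u,\xi)\in\mathcal U\times\Xi:\ W^\top\pi_{\mathcal B}(u)\le q+Eu\}. \tag{7}
$$

This polytope does not depend on $(x,\lambda)$. For given $(x,\lambda)$, define

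$$
Q(z)=\pi_{\mathcal B}(u)^\top r(x,\xi)-\lambda^\top g(\xi),\qquad \rho(z)=v(x,\xi)-u. \tag{8}
$$

In the variable $z$, the function $Q$ has degree at most two and $\rho$ is affine. The coefficients of both are affine in $(x,\lambda)$.

**Lemma 1.** *For every $(x,\lambda)\in\mathcal X\times\mathbb R^s_+$ and every basis $\mathcal B$,*

$$
Q(z)-M\|\rho(z)\|_1\le\Phi(x,\lambda)\qquad\text{for all }z\in\mathcal R_{\mathcal B}. \tag{9}
$$

*Suppose that $\hat\xi$ attains the maximum in (5) and $\mathcal B$ is optimal at $(x,\hat\xi)$. Then $\hat z=(v(x,\hat\xi),\hat\xi)$ lies in $\mathcal R_{\mathcal B}$, with $\rho(\hat z)=0$ and $Q(\hat z)=\Phi(x,\lambda)$.*

Write $Q(z)=z^\top Hz+a^\top z+a_0$ with $H$ symmetric. Its polar form

$$
Q[z,z']=z^\top Hz'+\tfrac12a^\top(z+z')+a_0=Q(z)+\tfrac12\nabla Q(z)^\top(z'-z) \tag{10}
$$

is symmetric and biaffine. For a nonempty finite set $\mathcal V=\{z_1,\dots,z_J\}\subseteq\mathcal R_{\mathcal B}$, define the *game cut*

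$$
\Gamma_{\mathcal B,\mathcal V}(x,\lambda)=\min_{z\in\operatorname{conv}\mathcal V}\ \max_{z'\in\operatorname{conv}\mathcal V}\Big\{Q[z,z']+\frac M2\|\rho(z)\|_1-\frac{3M}2\|\rho(z')\|_1\Big\}. \tag{11}
$$

We choose $\mathcal V$ by the following form of Carathéodory's theorem.

**Lemma 2.** *Let $\mathcal R\subseteq\mathbb R^d$ be a polytope described by $\ell$ inequalities. There is a rule, using at most $d^2$ LPs, that writes each $\hat z\in\mathcal R$ as a convex combination, with positive weights, of a set $\mathcal V$ of at most $d+1$ vertices. The rule produces at most $(2\ell)^d$ different sets.*

To *generate a cut at* $(x,\lambda)$, find $\mathcal B$ and $\hat z$ as in Lemma 1, with ties broken arbitrarily. Then apply Lemma 2 to $\hat z\in\mathcal R_{\mathcal B}$ to obtain $\mathcal V$.

**Theorem 1.** *Suppose that A1–A3 hold.*

*(i) Every game cut satisfies $\Gamma_{\mathcal B,\mathcal V}\le\Phi$ on $\mathcal X\times\mathbb R^s_+$.*

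*(ii) If $(\mathcal B,\mathcal V)$ is generated at $(x,\lambda)$, then $\Gamma_{\mathcal B,\mathcal V}(x,\lambda)=\Phi(x,\lambda)$.*

*(iii) For any $(x,\lambda)\in\mathbb R^{n_x+s}$, we have $\eta\ge\Gamma_{\mathcal B,\mathcal V}(x,\lambda)$ if and only if there are $\beta\in\mathbb R^J$ and $w,\sigma\in\mathbb R^k$ with*

$$
\begin{aligned}
&\eta\ge\sum_{i\in[J]}\beta_iQ[z_i,z_j]+w^\top\rho(z_j)+\frac M2e^\top\sigma,\qquad j\in[J],\\
&-\sigma\le\sum_{i\in[J]}\beta_i\rho(z_i)\le\sigma,\qquad \beta\ge0,\quad e^\top\beta=1,\quad \|w\|_\infty\le\frac{3M}2.
\end{aligned} \tag{12}
$$

System (12) is linear for fixed $(x,\lambda)$ and bilinear overall. To count the cuts, we use three parameters:

- $d_\omega=k_\omega+n_\omega$ is the dimension of $z$.
- $\ell_\omega$ is the number of inequalities describing (7): one for each nonbasic column, $2k_\omega$ for $\mathcal U_\omega$, and those of $\Xi_\omega$.
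- $m_\omega$ is the number of bases of $W_\omega$ that are optimal somewhere on $\mathcal X\times\Xi_\omega$.

**Corollary 1.** *On $\mathcal X\times\mathbb R^s_+$, the function $\Phi_\omega$ is the maximum of at most*

$$
K_\omega=m_\omega(2\ell_\omega)^{d_\omega}
$$

*game cuts, each with at most $3d_\omega+1$ auxiliary variables.*

## 4. A Finitely Terminating Cutting-Plane Algorithm

The algorithm keeps a pool $\mathcal S_\omega$ of cuts for each cell. At iteration $t$, the master problem minimizes over $\mathcal X\times\mathcal L$ the function

$$
F^t(x,\lambda)=\max\Big\{\underline\nu,\ f(x)+\lambda^\top\vartheta(x)+\sum_{\omega\in[N]}\varphi_\omega\Big[\max_{\Gamma\in\mathcal S_\omega}\Gamma(x,\lambda)\Big]\Big\}. \tag{13}
$$

If $\mathcal L$ is a box, we set $\underline\nu=-\infty$. Otherwise, $\underline\nu$ is any finite lower bound on $\nu^*$, which keeps the master bounded. Term $\omega$ of the sum is modeled by $\theta_\omega\ge\underline p_\omega\eta_\omega$ and $\theta_\omega\ge\overline p_\omega\eta_\omega$, with one system (12) for each cut.

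**A4 (Global Solvers).** One oracle returns an $\epsilon/2$-optimal solution of the master problem. Another returns a maximizer in (5).

By LP duality, (5) is the quadratic program

$$
\max_{\pi,\xi}\{\pi^\top r_\omega(x,\xi)-\lambda^\top g_\omega(\xi):\ W_\omega^\top\pi\le q_\omega+E_\omega v_\omega(x,\xi),\ \xi\in\Xi_\omega\}.
$$

This is the usual subproblem of scenario generation. For a single scenario, it is an LP.

> **Algorithm 1** (game-cut algorithm for problem (1)).
>
> **Input:** $(x^1,\lambda^1)\in\mathcal X\times\mathcal L$ and $\epsilon\ge0$.
>
> 1. Set $t\gets1$, $\mathrm{LB}\gets-\infty$, $\mathrm{UB}\gets+\infty$, and $\mathcal S_\omega\gets\emptyset$ for all $\omega$.
> 2. For each $\omega$, generate a cut at $(x^t,\lambda^t)$ and add it to $\mathcal S_\omega$.
> 3. If $F(x^t,\lambda^t)<\mathrm{UB}$, set $\mathrm{UB}\gets F(x^t,\lambda^t)$ and $\bar x\gets x^t$.
> 4. If $\mathrm{UB}-\mathrm{LB}\le\epsilon/2$, return $\bar x$ and $\mathrm{UB}$.
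> 5. Find an $\epsilon/2$-optimal solution $(x^{t+1},\lambda^{t+1})$ of the master problem. Set $\mathrm{LB}\gets F^t(x^{t+1},\lambda^{t+1})$ and $t\gets t+1$, and go to Step 2.

Our main result is the following.

**Theorem 2.** *Suppose that A1–A4 hold. Let $\epsilon>0$, or let $\epsilon=0$ with $\mathcal L$ a box and $\vartheta$ continuous. Then Algorithm 1 stops after at most*

$$
1+\sum_{\omega\in[N]}m_\omega(2\ell_\omega)^{d_\omega} \tag{14}
$$

*iterations. It returns an $\epsilon$-optimal solution of (1), with $\nu^*\le\mathrm{UB}\le\nu^*+\epsilon$. In particular, the solution is optimal when $\epsilon=0$.*

The bound (14) does not involve $\epsilon$, $M$, $\mathcal L$, $\vartheta$ or the number of moment constraints. For a finite sample space with decision-independent recourse costs, $d_\omega=0$, and (14) is the usual basis count for the multicut L-shaped method (Birge and Louveaux 1988). For fixed $d_\omega$, the general case adds a factor polynomial in the problem size.

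RM's oracle minimizes $f(x)+\lambda^\top\vartheta(x)+\theta$ to a prescribed positive accuracy over a mixed-integer set. Our bilinear cuts do not require a stronger one.

**Proposition 3.** *Let $\mathcal L$ be a box and $\epsilon>0$. Each master problem can be solved by one call to RM's oracle over a mixed-integer linear set. As $\epsilon\to0$, this set has $(n_x+s)(\log_2(1/\epsilon)+O(1))$ additional binary variables, where the constant depends only on the instance.*

**Corollary 2.** *Under RM's assumptions and with their oracle, Algorithm 1 returns an $\epsilon$-optimal solution, for every $\epsilon>0$, within*

$$
1+\sum_{\omega\in[N]}m_\omega(2n_y+4k_\omega)^{k_\omega}
$$

*iterations, where $k_\omega=\operatorname{rank}L_\omega$. All cuts are obtained by solving LPs.*

**Remark 1.** For the instance of Proposition 2 with $\mathcal X=[0,2]$, take $v(x)=x$, $\mathcal U=[0,2]$, $M=1$ and $x^1\in(0,1)$. The first cut has $\mathcal V=\{0,1\}$. Up to the term $\lambda_2-\lambda_1$, it equals

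$$
\min_{u\in[0,1]}\tfrac12(u+|x-u|)+\max_{u'\in[0,1]}\tfrac12(u'-3|x-u'|)=\min\{x,2-x\}.
$$

Algorithm 1 therefore stops at its second iteration. ■

**Remark 2.** Suppose that $W_\omega$, $q_\omega$, $E_\omega$, $\mathcal U_\omega$ and $\Xi_\omega$ do not depend on $\omega$. By Theorem 1(i), every generated pair $(\mathcal B,\mathcal V)$ may then be added to every pool. The proof of Theorem 2 gives the bound $1+m(2\ell)^d$, where $m$ counts the bases that are optimal in some cell. For the newsvendor with finitely many scenarios, $W=[I,-I]$, $m\le2^n$, $d=n$ and $\ell=3n$. This gives $1+(12n)^n$. ■

**Remark 3.** For a single scenario, linear cuts suffice after a small lifting. Introduce $w\in[-M,M]^k$ and $\zeta\in\mathbb R$ once for that scenario, and set $\eta=\zeta+w^\top v(x)$. Replace (12) by

$$
\zeta+w^\top u\ge\pi_{\mathcal B}(u)^\top r(x)-\lambda^\top g,\qquad u\in\mathcal V.
$$

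For $y$ as in (4), the values $w=E^\top y$ and $\zeta=q^\top y-\lambda^\top g$ satisfy all these inequalities by weak duality, and they give $\eta=\Phi(x,\lambda)$. At a point that generates $(\mathcal B,\mathcal V)$, averaging the inequalities with the weights of Lemma 2 gives $\eta\ge\Phi(x,\lambda)$. The proof of Theorem 2 therefore applies unchanged. These inequalities are saddle cuts in the sense of Downward et al. (2020). Taking them at vertices of (7) makes their number finite. ■

## 5. Lower Bounds and Limits of Exactness

We first compare game cuts with concave cuts. Take $\mathcal X=[0,1]^n$, $f(x)=-\|x\|_2^2$, $N=1$, $\underline p=\overline p=1$ and $s=2$, with either of the following recourse functions:

- (a) a single scenario, with $h(x)=\min\{x^\top y:\ y=x,\ y\ge0\}$;
- (b) $\Xi=[0,1]^n$, with $h(x,\xi)=\min\{(2x-\xi)^\top y:\ y=\xi,\ y\ge0\}$.

**Proposition 4.** *In either instance, replace $\Phi$ by the maximum of $T$ minorants that are concave in $x$. If the resulting master problem has value at least $\nu^*-\epsilon$, then $T\ge(4\epsilon)^{-n/2}$. No finite $T$ suffices for $\epsilon=0$.*

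This covers linear cuts, reverse-norm cuts, generalized conjugacy cuts with convex penalties, and RM's disjunctions kept without convexification. In instance (b), it also covers masters that contain the entire recourse problem for each of $T$ generated realizations. On both instances, the iteration count of Algorithm 1 is bounded independently of $\epsilon$.

Call a function of $(x,\lambda)$ *LP-representable* if it is the optimal value of an LP whose coefficients are polynomials in $(x,\lambda)$. Game cuts have this property.

**Proposition 5.** *The function $\Phi_\omega$ need not be a maximum of finitely many LP-representable functions if any one of the following is allowed: (i) a cubic moment function; (ii) a convex quadratic constraint in $\Xi_\omega$; (iii) a matrix $W_\omega$ that is affine in $\xi$.*

**Remark 4.** A standard reduction explains the exponential size of (14). Take a 3-CNF formula in $(x,\xi)$ with $J$ clauses. Let $x$ be binary, let $f=0$, and allow all distributions on the unit cube. Let $h$ be the sum, over clauses, of the largest literal value. This is an LP value and is convex in $\xi$. Hence $\nu^*\le J-1$ if some $x$ falsifies the formula for all binary $\xi$, and $\nu^*=J$ otherwise. Deciding which case holds is $\Sigma_2^p$-complete (Stockmeyer 1976). Thus no polynomial-time method with a mixed-integer linear programming oracle finds $\nu^*$ to within $1/3$, unless the polynomial hierarchy collapses. ■

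## 6. Conclusion

Linear cuts in the first-stage space can stall on nonconvex recourse. Game cuts give finite convergence with a bound independent of the tolerance, on both finite and polytopal sample spaces.

The method requires global solution of the master problems and, on continuous cells, of quadratic subproblems. We have not tested it numerically. Our model bounds the probabilities of finitely many cells, and exact termination under pointwise bounds on a density remains open.

## Electronic Companion

### EC.1. Proofs for Section 3

**Proof of Proposition 1.** The set of points of $\mathcal X\times\Xi_\omega$ at which a given basis is optimal is closed, and $h_\omega$ agrees with a polynomial on it. Finitely many such sets cover $\mathcal X\times\Xi_\omega$. Hence $h_\omega$ is continuous, and so is $\Phi_\omega$. Let $\overline h$ bound all $|h_\omega|$.

Fix $x$. Let $\mathcal K$ be the set of vectors $(\int h\,dP,\int g\,dP)$, where $P$ ranges over the nonnegative measures that satisfy the cell bounds in (2). This set is convex. It is also compact, because

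$$
\mathcal K=\sum_{\omega\in[N]}[\underline p_\omega,\overline p_\omega]\cdot\operatorname{conv}\{(h_\omega(x,\xi),g_\omega(\xi)):\xi\in\Xi_\omega\}.
$$

The worst-case expectation is finite by A2 and equals

$$
\max_{(a,\mu)\in\mathcal K}\ \inf_{\lambda\ge0}\{a+\lambda^\top(\vartheta(x)-\mu)\}.
$$

For a biaffine function on a product of convex sets, one of which is compact, the two operations may be exchanged (Sion 1958). The first claim follows because

$$
\max_{(a,\mu)\in\mathcal K}(a-\lambda^\top\mu)=\sum_\omega\varphi_\omega[\Phi_\omega(x,\lambda)].
$$

In case (a), we argue as RM do. Minimizing $F(x,\cdot)-f(x)$ is the LP

$$
\min_{\lambda,\gamma,\gamma'\ge0}\Big\{\lambda^\top\vartheta(x)+\sum_\omega(\overline p_\omega\gamma_\omega-\underline p_\omega\gamma'_\omega):\ \lambda^\top g_\omega+\gamma_\omega-\gamma'_\omega=h_\omega(x),\ \omega\in[N]\Big\}.
$$

Its value is finite, so it has an optimal basic solution. Its matrix is independent of $x$ and its right-hand side is bounded. The basic solutions are therefore uniformly bounded.

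In case (b), the measure with slack $\delta$ gives

$$
F(x,\lambda)-f(x)\ge-\overline h+\delta\sum_{i\ge3}\lambda_i.
$$

The infimum of the left side is at most $\overline h$. We may thus restrict to $\sum_{i\ge3}\lambda_i\le(2\overline h+1)/\delta$. With these components fixed, $F$ depends on $\tau=\lambda_1-\lambda_2$ through $\tau+\sum_\omega\varphi_\omega[a_\omega-\tau]$, for uniformly bounded numbers $a_\omega$. This piecewise linear function is bounded below, so one of the $a_\omega$ minimizes it. Hence $\lambda_1$ and $\lambda_2$ can also be bounded uniformly, and continuity gives attainment. ∎

**Proof of Proposition 2.** The objective of (1) is $x(x-1)$ on $[0,1]$ and $(x-1)(x-2)$ on $[1,2]$. Thus RM's upper bound always satisfies $\mathrm{UB}\ge-1/4$.

Their cuts are linear inequalities valid for $\theta\ge h(x)-\lambda_1+\lambda_2$ on $\mathcal X\times\mathcal L$. The points $(x,\lambda,\theta)=(0,0,0)$ and $(2,0,0)$ satisfy every such cut, and therefore so does their midpoint $(1,0,0)$. This midpoint is feasible in every master problem and has objective value $-1$.

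RM set $\mathrm{LB}$ to the value of an $\epsilon/2$-optimal master solution, so $\mathrm{LB}\le-1+\epsilon/2$. Their stopping condition $\mathrm{UB}-\epsilon/2\le\mathrm{LB}$ then requires $\epsilon\ge3/4$. ∎

If complete recourse is instead read as feasibility for every right-hand side, replace $y_1+y_2=1$ by $y_1+y_2\ge1$. Neither $h$ nor the argument changes. That reading is incompatible with a bounded feasible set in any instance, because a solution of $Dy\ge e$, $y\ge0$ is a nonzero recession direction.

**Proof of Lemma 1.** Let $z=(u,\xi)\in\mathcal R_{\mathcal B}$, and take $y$ as in (4) at $(x,\xi)$. By (7) and $y\ge0$,

$$
\begin{aligned}
\pi_{\mathcal B}(u)^\top r(x,\xi)&=\pi_{\mathcal B}(u)^\top Wy\le(q+Eu)^\top y\\
&=h(x,\xi)-\rho(z)^\top E^\top y\le h(x,\xi)+M\|\rho(z)\|_1.
\end{aligned}
$$

Subtracting $\lambda^\top g(\xi)$ gives (9). For the second claim, $\rho(\hat z)=0$ by definition. Dual feasibility of $\mathcal B$ gives $\hat z\in\mathcal R_{\mathcal B}$. Optimality of $\mathcal B$ gives $Q(\hat z)=h(x,\hat\xi)-\lambda^\top g(\hat\xi)=\Phi(x,\lambda)$. ∎

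**Proof of Lemma 2.** Set $\hat z_1=\hat z$. At step $j$, let $\mathcal F_j$ be the smallest face of $\mathcal R$ containing $\hat z_j$. If $\mathcal F_j$ is a vertex, set $z_j=\hat z_j$ and return $\mathcal V=\{z_1,\dots,z_j\}$. Otherwise, let $z_j$ be the lexicographically smallest vertex of $\mathcal F_j$, found with $d$ LPs. Let $\hat z_{j+1}$ be the last point of $\mathcal F_j$ on the ray from $z_j$ through $\hat z_j$, found by a ratio test.

The point $\hat z_j$ is in the relative interior of $\mathcal F_j$. It therefore lies strictly between $z_j$ and $\hat z_{j+1}$, and $\mathcal F_{j+1}$ is a proper face of $\mathcal F_j$. The rule thus stops by step $d+1$. Backward induction writes $\hat z$ as a convex combination of $\mathcal V$ with positive weights.

The output is determined by the chain $\mathcal F_1\supsetneq\mathcal F_2\supsetneq\cdots$, which ends at a vertex and extends to a maximal chain of nonempty faces. Every face has at most $\ell$ facets, so there are at most $\ell^d$ maximal chains. Each has at most $2^d$ subchains that contain its vertex. ∎

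**Proof of Theorem 1.** Fix $(x,\lambda)$ and put $\Delta=\operatorname{conv}\mathcal V\subseteq\mathcal R_{\mathcal B}$.

*(i)* Let $z^\circ$ maximize $Q(z)-3M\|\rho(z)\|_1$ over $\Delta$. For $z'\in\Delta$ and $\tau\in(0,1]$, set $z_\tau=z^\circ+\tau(z'-z^\circ)$. By the choice of $z^\circ$ and the convexity of $\|\rho(\cdot)\|_1$,

$$
Q(z_\tau)-Q(z^\circ)\le3M\big(\|\rho(z_\tau)\|_1-\|\rho(z^\circ)\|_1\big)\le3M\tau\big(\|\rho(z')\|_1-\|\rho(z^\circ)\|_1\big).
$$

Divide by $2\tau$, let $\tau\downarrow0$, and use (10):

$$
Q[z^\circ,z']-Q(z^\circ)\le\frac{3M}2\big(\|\rho(z')\|_1-\|\rho(z^\circ)\|_1\big).
$$

Consequently, for every $z'\in\Delta$,

$$
Q[z^\circ,z']+\frac M2\|\rho(z^\circ)\|_1-\frac{3M}2\|\rho(z')\|_1\le Q(z^\circ)-M\|\rho(z^\circ)\|_1\le\Phi(x,\lambda),
$$

where the last step is (9). Choosing $z=z^\circ$ in (11) proves (i).

*(ii)* Let $\hat z$ be the point from which the cut is generated, and let $z\in\Delta$. Since $\hat z$ has positive weight on every element of $\mathcal V$, the point $z_\tau=\hat z-\tau(z-\hat z)$ lies in $\Delta$ for all small $\tau>0$. Since $\rho$ is affine and $\rho(\hat z)=0$, we have $\rho(z_\tau)=-\tau\rho(z)$. Now (9) and $Q(\hat z)=\Phi(x,\lambda)$ give

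$$
Q(z_\tau)-Q(\hat z)\le M\tau\|\rho(z)\|_1.
$$

Dividing by $2\tau$ and letting $\tau\downarrow0$ yields

$$
-\tfrac12\nabla Q(\hat z)^\top(z-\hat z)\le\frac M2\|\rho(z)\|_1.
$$

By (10) and the symmetry of the polar form,

$$
Q[z,\hat z]+\frac M2\|\rho(z)\|_1\ge Q(\hat z)=\Phi(x,\lambda).
$$

Since $\rho(\hat z)=0$, the reply $z'=\hat z$ earns at least $\Phi(x,\lambda)$ in (11) against every $z$. Together with (i), this proves (ii).

*(iii)* We have $-\frac{3M}2\|\rho(z')\|_1=\min_{\|w\|_\infty\le3M/2}w^\top\rho(z')$. The function $Q[z,z']+w^\top\rho(z')$ is biaffine in $(z',w)$, so the minimax theorem gives

$$
\max_{z'\in\Delta}\Big\{Q[z,z']-\frac{3M}2\|\rho(z')\|_1\Big\}=\min_{\|w\|_\infty\le3M/2}\ \max_{j\in[J]}\{Q[z,z_j]+w^\top\rho(z_j)\}.
$$

Substituting $z=\sum_i\beta_iz_i$ and bounding $|\rho(z)|$ componentwise by $\sigma$ gives (12). ∎

**Proof of Corollary 1.** A generated cut is determined by one of $m_\omega$ bases and one of at most $(2\ell_\omega)^{d_\omega}$ sets $\mathcal V$. Thus at most $K_\omega$ cuts can be generated. By Theorem 1, all of them are valid, and at each point one of them is tight. System (12) has $J+2k_\omega\le3d_\omega+1$ auxiliary variables. ∎

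### EC.2. Proofs for Section 4

**Proof of Theorem 2.** Game cuts are continuous. When $\epsilon=0$, each master therefore minimizes a continuous function over a compact set, and Step 5 is well defined.

By Theorem 1(i), the monotonicity of $\varphi_\omega$, and $\underline\nu\le\nu^*\le F$, we have $F^t\le F$ on $\mathcal X\times\mathcal L$. Step 5 therefore gives

$$
\mathrm{LB}\le\inf_{\mathcal X\times\mathcal L}F^t+\epsilon/2\le\nu^*+\epsilon/2.
$$

By Proposition 1, the objective value of $\bar x$ in (1) lies between $\nu^*$ and $\mathrm{UB}$. At termination, $\mathrm{UB}\le\mathrm{LB}+\epsilon/2\le\nu^*+\epsilon$. This proves the claims about the output.

Now suppose that, at some iteration $t\ge2$, every cut generated in Step 2 is already in its pool. A cut depends only on its cell and on $(\mathcal B,\mathcal V)$, and not on the point that generated it. By Theorem 1(ii), each pool therefore already contained a cut that is tight at $(x^t,\lambda^t)$. After Step 3,

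$$
\mathrm{LB}=F^{t-1}(x^t,\lambda^t)=F(x^t,\lambda^t)\ge\mathrm{UB},
$$

and the algorithm stops in Step 4.

Thus every iteration that does not stop adds a new cut. At most $\sum_\omega K_\omega$ cuts can be generated, which proves (14). ∎

**Proof of Proposition 3.** Write $\chi=(x,\lambda)$ and $\kappa=\sum_\omega\overline p_\omega$. The functions $Q[z,z']$ and $\rho(z)$ are affine in $\chi$, with coefficients bounded over the finitely many polytopes (7). All game cuts therefore share a Lipschitz constant $\Lambda>0$ on $\mathbb R^{n_x+s}$ in the maximum norm.

Set $\delta=\epsilon/(8\kappa\Lambda)$. Introduce a point $\tilde\chi$ on a grid of mesh $\delta$ that covers $\mathcal X\times\mathcal L$, and encode its coordinates in binary. This takes the stated number of binary variables. Require $\|\chi-\tilde\chi\|_\infty\le\delta$. Impose the systems (12) at $\tilde\chi$, and keep $f(x)+\lambda^\top\vartheta(x)$ evaluated at $\chi$.

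Every product in the constraints now multiplies a binary variable by a bounded component of $\beta$ or $w$. Such a product has an exact linear description, so the feasible set is mixed-integer linear.

For fixed $(\chi,\tilde\chi)$, the least objective value differs from $F^t(\chi)$ by at most $\kappa\Lambda\delta=\epsilon/8$. Every $\chi\in\mathcal X\times\mathcal L$ has an admissible $\tilde\chi$. An $\epsilon/4$-optimal solution therefore satisfies

$$
F^t(\chi)\le\inf_{\mathcal X\times\mathcal L}F^t+\epsilon/8+\epsilon/4+\epsilon/8,
$$

as required. ∎

**Proof of Corollary 2.** RM's assumptions imply A1–A3, with $n_\omega=0$, $d_\omega=k_\omega$ and $\ell_\omega=n_y+2k_\omega$. Proposition 1(a) provides a box $\mathcal L$, and Proposition 3 provides the master oracle. The subproblems and the rule of Lemma 2 need only LPs. Theorem 2 now applies. ∎

### EC.3. Proofs for Section 5

**Proof of Proposition 4.** In both instances, $\Phi(x,0)=\|x\|_2^2$ and $\nu^*=0$. Let $\gamma_1,\dots,\gamma_T$ be the minorants at $\lambda=0$. If the master value is at least $-\epsilon$, the sets

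$$
\mathcal A_j=\{x\in[0,1]^n:\gamma_j(x)\ge\|x\|_2^2-\epsilon\}
$$

cover the cube. For $a,b\in\mathcal A_j$, validity and concavity give

$$
\Big\|\frac{a+b}2\Big\|_2^2\ge\gamma_j\Big(\frac{a+b}2\Big)\ge\frac{\|a\|_2^2+\|b\|_2^2}2-\epsilon.
$$

Hence $\|a-b\|_2^2\le4\epsilon$, and $\mathcal A_j$ lies in a cube of side $2\sqrt\epsilon$. Comparing volumes gives $T(4\epsilon)^{n/2}\ge1$. ∎

**Proof of Proposition 5.** We give one example for each case.

(i) Take $\mathcal X=\Xi=[0,1]$, $h=3x\xi$, $g=(1,-1,\xi^3)$ and $\lambda=(0,0,1)$. Then $\Phi=2x^{3/2}$.

(ii) Take $\mathcal X=[0,1]$, $\Xi=\{\xi\in\mathbb R^2_+:\|\xi\|_2\le1\}$, $h=\xi_1+x\xi_2$ and $\lambda=0$. Then $\Phi=\sqrt{1+x^2}$.

(iii) Take $\mathcal X=[1,4]$, $\Xi=[1/2,1]$, $h=\min\{-y_1-xy_2:\ \xi y_1=1,\ y_2=\xi,\ y\ge0\}$ and $\lambda=0$. Then $\Phi=-2\sqrt x$.

In (i) and (ii), $h$ has the form (3) with the constraint $y=\xi$.

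By Cramer's rule, wherever an LP-representable function is finite, it agrees with one of finitely many rational functions. If $\Phi$ were a finite maximum of such functions, some rational function of $x$ would agree with it at infinitely many points. Then $4x^3$, $1+x^2$ or $4x$ would be the square of a rational function. This is impossible, because each has a complex zero of odd order. ∎
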